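\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lat}{\mathcal{L}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{How Much Randomness Do Credible Threats Need\\ in Repeated Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hub\'a\v{c}ek, Naor and Ullman showed that Nash equilibria of an $n$-stage repeated game need $\Omega(n)$ random bits for some stage games, while for others a constant number suffices along the equilibrium path. We ask how much randomness is needed by exact \emph{subgame perfect} equilibria, when it is counted along the worst history, on or off the path.

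We give a complete answer, up to constant factors, for finite games with rational payoffs that have a full-dimensional feasible set and in which each player has two different subgame perfect payoffs at some horizon. For these games the necessary Shannon entropy grows at one of exactly five rates:
\[
n,\qquad \sqrt n,\qquad \log n,\qquad \sqrt{\log n\,\log\log n},\qquad O(1).
\]
The necessary number of stages with randomization grows at one of the rates
\[
n,\quad \sqrt n,\quad \log n,\quad \frac{\log n}{\log\log n},\quad \log\log n,\quad \log^*n,\quad \log^{**}n,\quad\dots,\quad O(1).
\]
Every listed rate occurs, and the rate of a game can be read from a directed graph on its players. For two-player games with rational payoffs no further assumption is needed, and both measures are $\Theta(n)$, $\Theta(\sqrt n)$ or $O(1)$.
\end{abstract}

\section{Introduction}

Nash's theorem promises an equilibrium only to players who can randomize. If a game has no pure equilibrium and is repeated $n$ times, then the obvious equilibrium of the repeated game consumes fresh random bits in every stage. Budinich and Fortnow~\cite{BF} proved that this cost is unavoidable in matching pennies. Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU} asked for which stage games it can be avoided. They proved a linear lower bound when all stage equilibria pay the minmax values, and a constant upper bound under the hypotheses of the finite horizon Nash folk theorem.

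The constant bound counts only the randomness used when nobody deviates. The threats that sustain the equilibrium may need a linear number of random bits, and they need not be credible. A player who owns few random bits may therefore be neither able nor willing to carry them out.

We ask how large the supply must be for an equilibrium that the players are able and willing to follow after every history. Formally, we combine the main entropy measure of~\cite{HNU}, which is a maximum over all histories, with subgame perfection. The answer is not always constant or linear. Under the usual hypotheses of the perfect folk theorem, and for rational payoffs, we find all the possibilities.

\subsection{Our Results}

We call a finite game \emph{admissible} if its payoffs are rational, its feasible set has full dimension, and each player has two different subgame perfect payoffs in some finite repetition. The last condition holds if each player has two different Nash payoffs in the stage game, as assumed by Beno\^{\i}t and Krishna~\cite{BK}. Throughout, equilibria are exact, payoffs are undiscounted, and there is no public randomization device.

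\paragraph{The case of Shannon entropy.}
The list of growth rates is finite, however many players there are.

\begin{informal}[informal; see Theorems~\ref{thm:main} and~\ref{thm:examples}]
For every admissible game, the least entropy of a subgame perfect equilibrium of the $n$-stage game is $\Theta(n)$, $\Theta(\sqrt n)$, $\Theta(\log n)$, $\Theta(\sqrt{\log n\log\log n})$ or $O(1)$. All five cases occur with three players.
\end{informal}

\paragraph{The case of counting randomized stages.}
A very biased coin has little entropy, but someone still has to toss it. If we count the stages in which some player randomizes, the list becomes infinite and contains the inverse Ackermann hierarchy.

\begin{informal}[informal; see Theorems~\ref{thm:main} and~\ref{thm:examples}]
For every admissible game, the least number of randomized stages in a subgame perfect equilibrium is bounded, or has the order of one of $n$, $\sqrt n$, $\log n$, $\log n/\log\log n$, $\log\log n$, $\log^*n$, $\log^{**}n,\dots$ Every case occurs.
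\end{informal}

Both rates are determined by a single number, the \emph{rank} of the stage game. For an admissible game they are linear if no feasible payoff gives all players their pure minmax values, and bounded if some feasible payoff gives all of them strictly more. The intermediate rates lie on the boundary between these two situations, so the games that exhibit them are not generic.

\paragraph{The case of two players.}
Here admissibility can be dropped.

\begin{informal}[informal; see Theorem~\ref{thm:two}]
For every two-player game with rational payoffs, both measures are $\Theta(n)$, both are $\Theta(\sqrt n)$, or both are $O(1)$. The middle case occurs for a $2\times3$ game.
\end{informal}

\paragraph{Where the rates come from.}
Without randomness, a deviator can only be held to his pure minmax value. For some players, whom we call \emph{rigid}, this never pushes the payoff below that value. It only buys time, and the real penalty must be deducted in a final phase in which the players randomize. Each time the others stop holding him down, he can deviate again. The final phase must be long enough to absorb all these deductions.

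So the question is how long the others can hold out. They must be compensated for doing so, and the compensation depends on the deductions that they themselves could run up. If it is of order $f(t)$ when $t$ stages remain, then they can hold out until about $f(t)$ stages remain. The number of interruptions is then the number of iterations of $f$. A chain of players thus leads from $\log$ to $\log^*$ to $\log^{**}$. When only entropy is charged, the compensation can be paid as a large prize with a small probability, and this collapses the lower part of the hierarchy.

\subsection{Other Related Work}

The closest work is~\cite{HNU}. It remarks that the construction of~\cite{BK} yields subgame perfect equilibria with little randomness when each player has two different Nash payoffs. The examples in Theorem~\ref{thm:examples} have this property, so the remark must be understood as concerning the equilibrium path. Bounded entropy in repeated zero-sum games was studied by Neyman and Okada~\cite{NO} and Gossner and Vieille~\cite{GV}, and later by Valizadeh and Gohari~\cite{VG}, who also treat approximate equilibria. Orzech and Rinard~\cite{OR} study randomness requirements in one-shot games. We know of no earlier repeated game whose exact equilibria were shown to need an unbounded but sublinear amount of randomness.

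Our constructions use several classical ideas: one punishment path for each player (Abreu~\cite{Abreu}), a minmax phase followed by a player-specific reward phase (Fudenberg and Maskin~\cite{FM}; Abreu, Dutta and Smith~\cite{ADS}), a final phase assembled from short equilibria (Beno\^{\i}t and Krishna~\cite{BK}; Smith~\cite{Smith}), and the replacement of convex combinations by deterministic sequences (Sorin~\cite{Sorin}). Gossner~\cite{Gossner} proved the finite horizon folk theorem with unobservable mixed actions. Yang and Rinard~\cite{YR} characterize the two-player games in which subgame perfect play can depart from stage equilibria, a question related to the first step of our Theorem~\ref{thm:two}.

H\"orner and Takahashi~\cite{HT} found a square-root law for a different quantity, the distance between the equilibrium payoff set of a discounted game and its limit. The functions $\log^*,\log^{**},\dots$ are familiar from superconcentrators of bounded depth~\cite{DDPW}.

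\section{Notation and Background}

\subsection{Game Theoretic Background}

Let $G=\langle N,(A_i),(u_i)\rangle$ be a finite strategic game with $N=\{1,\dots,k\}$, and let $A=\prod_iA_i$. In the $n$-stage game $G^n$ the players observe all past actions, but not the distributions from which they were drawn. We use total payoffs rather than averages. A profile $\sigma$ of behavioral strategies assigns a product distribution $\sigma(\eta)$ on $A$ to each non-terminal history $\eta$. It is a \emph{subgame perfect equilibrium} (SPE) if it induces a Nash equilibrium after every history. Equivalently, no player gains by deviating at a single history. Playing several SPEs one after another gives an SPE.

\begin{definition}[randomness of a profile]
Let $H$ denote Shannon entropy, and put
\[
H(\sigma)=\max_{(a^1,\dots,a^n)\in A^n}\ \sum_{t=0}^{n-1}H\bigl(\sigma(a^1,\dots,a^t)\bigr).
\]
Define $M(\sigma)$ in the same way, with each summand replaced by $0$ if the distribution is pure and by $1$ otherwise. Let $H_G(n)$ and $M_G(n)$ be the infima of $H(\sigma)$ and $M(\sigma)$ over all SPEs of $G^n$.
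\end{definition}

Up to a factor $k$, $H(\sigma)$ is the largest entropy of a player's strategy as defined in~\cite{HNU}. Clearly $H_G(n)\le M_G(n)\log|A|$. Logarithms are to base $2$.

\begin{definition}[admissible game]
A player is \emph{responsive} if, for some $n$, two SPEs of $G^n$ give him different payoffs. The game is \emph{admissible} if its payoffs are rational, the feasible set $F=\conv u(A)$ has dimension $k$, and every player is responsive.
\end{definition}

\paragraph{Normalization.}
Let $g_i(a)=\max_{b_i\in A_i}u_i(b_i,a_{-i})$. The \emph{pure minmax value} of player $i$ is $\min_ag_i(a)$. We shift $u_i$ so that this value is $0$. We then scale it so that its values are integers, with greatest common divisor $1$ unless $u_i$ is constant. This does not change the equilibria. Put $U=\max_{i,a}|u_i(a)|$ and
\[
V=F\cap\RR_{\ge0}^k,\qquad P_i=\{a\in A: g_i(a)=0\},\qquad F_i=\conv u(P_i).
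\]
Thus $u_i\le0$ on $P_i$, and $g_i\ge1$ outside $P_i$. If $V\ne\emptyset$, put
\[
\mu_i=\min_{x\in V}x_i,\qquad V_i=\{x\in V:x_i=\mu_i\}.
\]

\subsection{Geometric and Asymptotic Background}\label{sec:scale}

Constants in $O(\cdot)$ depend only on the game, and $\kappa$ denotes a positive constant of this kind that may change from line to line. We write $\aff$ for the affine hull.

\begin{lemma}[Hoffman~\cite{Hoffman}]\label{lem:hoffman}
If two polyhedra $S,S'$ intersect, then there is a constant $C$ such that $\dist(x,S\cap S')\le C\dist(x,S')$ for all $x\in S$.
\end{lemma}

\paragraph{Slowly growing functions.}
Let $f$ be nondecreasing and unbounded, with $f(t)=O(\sqrt t)$. Let $f^*(t)$ be the number of applications of $f$ that bring $t$ below a fixed large constant. We write $\log^{[1]}=\log^*$ and $\log^{[d+1]}=(\log^{[d]})^*$. Note that $(\sqrt t)^*=\Theta(\log\log t)$.

If $f\circ f\le\tilde f$ and $\tilde f\circ\tilde f\le f$ for large arguments, then $\tilde f^*=\Theta(f^*)$, because two steps of either function go at least as low as one step of the other. This applies when $\tilde f=\Theta(f)$, when $\tilde f=f\circ f$, and when $\tilde f(t)=f(t)^2$ with $f(t)=O(\log t)$.

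Given a parameter $h\ge2$, which will be the randomness budget, define
\[
\Lambda_1(t)=\frac th,\quad \Lambda_2(t)=\sqrt t,\quad \Lambda_3(t)=\log t,\quad \Lambda_4(t)=\frac{\log t}{\log h},\quad \Lambda_5(t)=\log\log t.
\]
For $m\ge6$ we need a continuous version of $\log^{[m-5]}$. Put $\hat m=3$ if $m=6$ and $\hat m=m-1$ otherwise. Starting from a large constant $t_0$, define $t_{p+1}$ by $\Lambda_{\hat m}(t_{p+1})=\sqrt{t_p}$, so that $t_{p+1}\ge2t_p$. Let $\Lambda_m(t_p)=p$, and interpolate linearly. The slope of $\Lambda_m$ tends to $0$, and the previous paragraph gives $\Lambda_m=\Theta(\log^{[m-5]})$. For $t_0\le s\le t$,
\begin{equation}\label{eq:star}
\Lambda_m(t)-\Lambda_m(s)\le\tfrac12\quad\Longrightarrow\quad\Lambda_{\hat m}(t)\le\sqrt{2s}.
\end{equation}
Indeed, if $t_p\le t\le t_{p+1}$, then $s\ge t_p/2$ and $\Lambda_{\hat m}(t)\le\sqrt{t_p}$.

\section{Low-Randomness Subgame Perfect Equilibria of Finitely Repeated Games}

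In this section we define the rank, state the classification, and show that each of its cases occurs.

\begin{definition}[critical and rigid players]
Suppose $V\neq\emptyset$. Player $c$ is \emph{critical} if $x_c=0$ for all $x\in V$. He is \emph{rigid} if $\mu_c=0$ and $u_c(a)=0$ for all $a\in P_c$. A rigid player has
\begin{itemize}
\item \emph{type 1} if $F_c$ does not meet $\aff V$;
\item \emph{type 2} if $F_c$ meets $\aff V$ but not $\aff V_c$;
\item \emph{type 3} if $F_c$ meets $\aff V_c$ but not $V_c$;
\item \emph{type 4} if $F_c$ meets $V_c$.
\end{itemize}
\end{definition}

For a rigid player, $F_c\cap V=F_c\cap V_c$. We draw an edge $j\to c$ if $j$ is rigid, $c$ has type 4, and $x_j=0$ for all $x\in F_c\cap V$. The edge says that every individually rational way of holding $c$ down leaves $j$ without surplus.

\begin{definition}[rank]
Put $1^+=4$, $2^+=5$, $3^+=4^+=5^+=6$, and $m^+=m+1$ for $6\le m\le\infty$. A player of type $\tau\le3$ has rank $\tau$. A directed path with $d$ edges that starts at such a player has as its value the result of applying $^+$ to $\tau$ exactly $d$ times. The rank of a player of type 4 is the least value of a path that ends at him, and $\infty$ if there is none. Players who are not rigid have rank $\infty$.

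The \emph{rank of $G$} is $0$ if $V=\emptyset$. Otherwise it is the least rank of a critical player, and $\infty$ if there is no critical player.
\end{definition}

The operation $^+$ is monotone, so every player $c$ of type 4 satisfies
\begin{equation}\label{eq:rank}
\rank(c)=\min_{j\to c}\rank(j)^+.
\end{equation}
A critical player has $V_c=V$, so no game has rank 2. The types and edges can be found by linear programming.

\begin{theorem}\label{thm:main}
For every admissible game $G$, the growth of $M_G(n)$ and $H_G(n)$ is as follows.
\[
\def\arraystretch{1.3}
\begin{array}{c|c|c}
\text{rank of }G & M_G(n) & H_G(n)\\ \hline
0 & \Theta(n) & \Theta(n)\\
1 & \Theta(\sqrt n) & \Theta(\sqrt n)\\
3 & \Theta(\log n) & \Theta(\log n)\\
4 & \Theta(\log n/\log\log n) & \Theta(\sqrt{\log n\log\log n})\\
5 & \Theta(\log\log n) & O(1)\\
6\le m<\infty & \Theta(\log^{[m-5]}n) & O(1)\\
\infty & O(1) & O(1)
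\end{array}
\]
\end{theorem}

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:examples}
Every rank in the table is the rank of an admissible game in which each player has two different Nash payoffs. Three players suffice for ranks $0,1,3,4,\infty$, four for rank $5$, and $m-2$ for a finite rank $m\ge6$.
\end{theorem}

\begin{proof}
Let $k\ge3$ and $F=\{x\in[-2,2]^k:x_1+x_2\le0\}$. In two cases below we add one more inequality. For each player $c$ choose an integer point $y^c\in F$ with $y^c_c=0$. We first build a game with feasible set $F$ and $F_c=\{y^c\}$.

List the integer points of $F$. Append $(-1,\dots,-1)$ to get a list $\mathsf L$, or $(-2,\dots,-2)$ to get a list $\mathsf R$. Let $p$ be their common length. An action consists of a name from $N\cup\{\mathsf L,\mathsf R\}$ and a residue modulo $p$. Player $c$ is \emph{accused} if all the others name him. As $k\ge3$, at most one player is accused. If $c$ is accused, the payoff vector is $y^c$. If nobody is accused, it is the list entry indexed by the sum of the residues. The list used is $\mathsf R$ if at least two players name it, and $\mathsf L$ otherwise.

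An accused player gets $0$ whatever he does. Any other player can name $\mathsf L$ and select an entry that pays him a positive amount. Hence the pure minmax values are $0$ and $F_c=\{y^c\}$. If everyone names the same list and picks a uniform residue, no player can change the distribution of payoffs. This gives two Nash equilibria whose payoffs differ in every coordinate, so the game is admissible.

We have $V=\{0\}^2\times[0,2]^{k-2}$. All players are rigid, and exactly $1$ and $2$ are critical. By default, let $y^c$ be $0$ in coordinates $1,2,c$ and $1$ elsewhere. Then $c$ has type 4, with edges only from $1$, $2$ and himself. The default game has rank $\infty$. The other ranks arise from the following changes.
\begin{itemize}
\item \emph{Rank 0.} Take $k=3$, add the inequality $x_1+x_2\le-1$, and take $y^1=(0,-1,0)$ and $y^2=y^3=(-1,0,0)$. Then $V=\emptyset$.
\item \emph{Ranks 1 and 3.} Take $k=3$. Player 1 has type 1 if $y^1=(0,-1,0)$, and type 3 if $y^1=(0,0,-1)$.
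\item \emph{Rank 4.} Take $k=3$, $y^3=(-1,0,0)$ and $y^1=0$. Player 3 has type 1, and $3\to1$.
\item \emph{Rank 5.} Take $k=4$ and add the inequality $x_4\le x_3$, so that $V_3=\{0\}$. Take $y^3=(0,0,0,-1)$ and $y^1=0$. Player 3 has type 2, and $3\to1$.
\item \emph{Rank $m\ge6$.} Take $k=m-2$ and set $y^3_k=-1$, so that player 3 has type 3. Set $y^c_j=0$ for each link $j\to c$ of the chain $3\to4\to\dots\to k-1\to1$. This chain is a shortest path from $3$ to a critical player. It has $k-3$ edges and value $k+2=m$.\qedhere
\end{itemize}
\end{proof}

\section{Lower Bounds on the Randomness of Credible Threats}\label{sec:lower}

We treat the two measures together. Fix an SPE $\sigma$ of $G^n$. Let $\cost(\eta)$ be either the entropy of $\sigma(\eta)$ or the \emph{counting cost}, which is $0$ if $\sigma(\eta)$ is pure and $1$ otherwise. Let the integer $h$ bound the total cost along every history. All the lower bounds tend to infinity, so we may assume that $h$ exceeds any given constant.

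At each history fix a most likely action profile, and let $1-\eps(\eta)$ be its probability. For both costs, with $\eps=\eps(\eta)$,
\begin{equation}\label{eq:cost}
\cost(\eta)\ge\eps\qquad\text{and}\qquad\cost(\eta)\ge\eps\log(1/\eps).
\end{equation}
For entropy, the first bound follows from $H\ge-\log(1-\eps)$. The second holds because $H$ is at least the binary entropy of $\eps$.

We add the unspent budget to the continuation payoffs. Let $X(\eta)$ be the expected payoff vector from the stages after $\eta$, and let $h(\eta)\in[0,h]$ be $h$ minus the total cost of the proper prefixes of $\eta$. With $\one$ the all-ones vector, put
\[
Y(\eta)=X(\eta)+(2U+1)\,h(\eta)\,\one .
\]
Let $w_i(t)$ be the minimum of $Y_i(\eta)$ over all histories with $t$ stages remaining. At such a history, if $t\ge1$ and $a$ is the most likely profile, then
\begin{align}
Y(\eta)&=u(\sigma(\eta))+(2U+1)\cost(\eta)\one+\sum_{b\in A}\sigma(\eta)(b)\,Y(\eta b),\label{eq:rec}\\
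Y_i(\eta)&\ge g_i(a)+\cost(\eta)+w_i(t-1).\label{eq:ic}
\end{align}
Inequality~\eqref{eq:ic} holds because player $i$ could play a best response to $a_{-i}$, which earns at least $g_i(a)-2U\eps(\eta)$ in the current stage.

\begin{lemma}\label{lem:basic}
Each $w_i$ is nonnegative and nondecreasing. If $V=\emptyset$, then $h=\Omega(n)$. Otherwise $Y(\eta)\in tV+O(h)$ whenever $t$ stages remain, and so $w_c(n)=O(h)$ for every critical player $c$.
\end{lemma}

\begin{proof}
We have $w_i(0)\ge0$, and~\eqref{eq:ic} gives monotonicity. Hence $Y\ge0$. So for $t\ge1$ the point $X(\eta)/t\in F$ is within $O(h/t)$ of $\RR^k_{\ge0}$. If $V=\emptyset$, then $F$ has positive distance from the orthant, and we take $t=n$. Otherwise we apply Lemma~\ref{lem:hoffman}.
\end{proof}

Assume from now on that $V\ne\emptyset$. The next lemma shows that while $w_c$ is almost constant, the harshest punishment of a rigid player $c$ must stay in $P_c$.

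\begin{lemma}\label{lem:wait}
Let $c$ be rigid, let $s<t$, and suppose that $\Delta=w_c(t)-w_c(s)<1/2$. Let $\eta_t$ attain $w_c(t)$. For $s<r\le t$, let $\eta_{r-1}$ be $\eta_r$ followed by its most likely profile $a^r$, and put $\eps_r=\eps(\eta_r)$. Then every $a^r$ lies in $P_c$, and
\begin{equation}\label{eq:total}
\sum_{s<r\le t}\cost(\eta_r)\le2\Delta .
\end{equation}
In particular, all $\eps_r$ vanish for the counting cost. Moreover:
\begin{enumerate}
\item[(a)] If $c$ has type 1, then $t-s=O(h)$.
\item[(b)] If $c$ has type 2 and the cost is the counting cost, then $t-s=O(h+w_c(t))$.
\item[(c)] If $c$ has type 3, then $t=O(s+h+\Delta t)$.
\item[(d)] If $j\to c$, then $w_j(r)=O\bigl(s+h+\sum_{s<q\le r}\eps_qq\bigr)$ for $s<r\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d_r=Y_c(\eta_r)-w_c(s)\ge0$, so that $d_t=\Delta$. Suppose that $r>s$ and $d_r\le\Delta$. By~\eqref{eq:ic}, $g_c(a^r)<1/2$. Hence $a^r\in P_c$, and $u_c(a^r)=0$ by rigidity. Every successor of $\eta_r$ has $Y_c\ge w_c(s)$, so~\eqref{eq:rec} gives
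\[
d_r\ge\cost(\eta_r)+(1-\eps_r)d_{r-1}.
\]
Since $\eps_rd_r\le\cost(\eta_r)/2$, we get $d_{r-1}\le d_r-\cost(\eta_r)/2$. Downward induction on $r$ proves that every $a^r$ lies in $P_c$, and summation proves~\eqref{eq:total}.

By Lemma~\ref{lem:basic}, the values of $Y$ at two successors of $\eta_q$ differ by a vector of length $O(q)$ parallel to $\aff V$, plus $O(h)$. Summing~\eqref{eq:rec} along the path and using~\eqref{eq:total}, we obtain for $s<r\le t$
\begin{equation}\label{eq:dec}
Y(\eta_r)=(r-s)y+Y(\eta_s)+J+O(h).
\end{equation}
Here $y\in F_c$ is the average of $u(a^{s+1}),\dots,u(a^r)$, and $J$ is parallel to $\aff V$ with length $O(\sum_{s<q\le r}\eps_qq)$. In (a)--(c) we take $r=t$.

(a) By Lemma~\ref{lem:basic} and~\eqref{eq:dec}, $(t-s)\dist(y,\aff V)=O(h)$. The compact set $F_c$ has positive distance from $\aff V$.

(b) Here $J=0$. Both $Y_c(\eta_t)$ and $Y_c(\eta_s)$ are at most $w_c(t)$. By Lemmas~\ref{lem:hoffman} and~\ref{lem:basic}, $Y(\eta_t)$ and $Y(\eta_s)$ are within $O(h+w_c(t))$ of $tV_c$ and $sV_c$ respectively. Hence $(t-s)\dist(y,\aff V_c)=O(h+w_c(t))$, and $F_c$ has positive distance from $\aff V_c$.

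(c) Since $Y(\eta_s)=O(s+h)$ and $J=O(\Delta t)$, we get $t\dist(y,V)=O(s+h+\Delta t)$. The set $F_c$ has positive distance from $V$.

(d) Let $E=s+h+\sum_{s<q\le r}\eps_qq$. Then $(r-s)y=Y(\eta_r)+O(E)$, and $Y(\eta_r)\ge0$. By Lemma~\ref{lem:hoffman}, $(r-s)y$ is within $O(E)$ of $(r-s)(F_c\cap V)$, where the $j$-th coordinate vanishes. So $w_j(r)\le Y_j(\eta_r)=O(E)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Rank 0 is covered by Lemma~\ref{lem:basic}. For the other ranks we bound $w_c$ from below, and then use $w_c(n)=O(h)$ for a critical player of least rank.

\emph{Ranks 1 and 3, both costs.} If $c$ has type 1, then by (a) the function $w_c$ gains $1/2$ on every interval whose length is a large multiple of $h$. Hence
\begin{equation}\label{eq:type1}
w_c(t)\ge\kappa t/h-1.
\end{equation}
If $c$ has type 3, then (c) gives a constant $\theta>0$ such that $w_c(t)-w_c(s)\ge\theta$ whenever $\max(s,h)\le\theta t$. Hence $w_c(t)\ge\kappa\log(t/h)-O(1)$. For a critical player these bounds give $h=\Omega(\sqrt n)$ and $h=\Omega(\log n)$ respectively.

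\emph{All finite ranks, counting cost.} We show by induction on $m$ that a player $c$ of rank $m$ satisfies
\begin{equation}\label{eq:ind}
w_c(t)\ge\kappa\Lambda_m(t)-O(h)
\end{equation}
for all $t\le n$ above a constant. For a critical player this gives $\Lambda_m(n)=O(h)$, which is the required bound. The cases $m=1,3$ were just proved. For $m=2$, part (b) gives $w_c(t)\ge\kappa t/(h+w_c(t))-1$, and so $h+w_c(t)=\Omega(\sqrt t)$.

For $m\ge4$, use~\eqref{eq:rank} to pick $j\to c$ with $\rank(j)^+=m$. By (d), there is a constant $C$ such that for $s<t$,
\begin{equation}\label{eq:step}
w_j(t)>C(s+h)\quad\Longrightarrow\quad w_c(t)\ge w_c(s)+\tfrac12 .
\end{equation}
If $m=4$, then $j$ has type 1. By~\eqref{eq:type1}, the hypothesis of~\eqref{eq:step} holds when $s\ge h$ and $t=sh^2$. So $w_c(t)\ge\log t/(4\log h)-1$.

Now let $m\ge5$. By induction, $w_j(t)\ge\kappa f(t)-O(h)$, where $f(t)$ is $\sqrt t$ for $m=5$, $\log\log t$ for $m=6$, and $\Lambda_{m-1}(t)$ for $m\ge7$. When $j$ has rank 4, this uses $\Lambda_4(t)+h\ge2\sqrt{\log t}$. For a small constant $\kappa'$, the hypothesis of~\eqref{eq:step} therefore holds with $s=\lfloor\kappa'f(t)\rfloor$, provided that $s\ge h$. Iterating $t\mapsto\lfloor\kappa'f(t)\rfloor$ takes $\Theta(f^*(t))=\Theta(\Lambda_m(t))$ steps to reach a constant. At most $h$ of these steps land below $h$. This proves~\eqref{eq:ind}.

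\emph{Rank 4, entropy.} There are a critical player $c$ and an edge $j\to c$ with $j$ of type 1. We claim that for $s\ge h$ and $t=sh^4\le n$,
\begin{equation}\label{eq:window}
\Delta=w_c(t)-w_c(s)\ge\kappa(\log h)^2/h .
\end{equation}
We may assume that $\Delta<1/2$. For every power of two $r\in[sh^2,t]$, part (d) and~\eqref{eq:type1} give
\[
\sum_{s<q\le r}\eps_q\,\frac qr\ge\frac\kappa h .
\]
There are at least $\log h$ such $r$. For fixed $q$, the sum of $q/r$ over powers of two $r\ge q$ is at most $2$. Hence $\bar\eps=\sum_{s<q\le t}\eps_q$ is at least $\kappa(\log h)/h$. By~\eqref{eq:cost} and~\eqref{eq:total}, $2\Delta$ is at least $\bar\eps$ and at least $\bar\eps\log(1/\bar\eps)$. The first bound gives~\eqref{eq:window} if $\bar\eps\ge h^{-1/2}$, and the second gives it otherwise.

We may assume that $h\le\log n$. Then $[1,n]$ contains $\Omega(\log n/\log h)$ intervals of the form $[h^{4p+1},h^{4p+5}]$. So $w_c(n)\ge\kappa\log n\log h/h$. Since $w_c(n)=O(h)$, we get $h^2/\log h=\Omega(\log n)$, and so $h=\Omega(\sqrt{\log n\log\log n})$.
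\end{proof}

\section{Credible Threats with Little Randomness}\label{sec:upper}

Let $G$ be admissible with $V\neq\emptyset$. Let $h$ be the claimed upper bound, rounded up, plus a large integer constant. Since $h=o(n)$, for large $n$ we can reserve the last $O(h)$ stages as an \emph{endgame}. In this section time counts down: at \emph{time $r$} there are $r$ stages left before the endgame.

\subsection{Endgames and Plans}

Let $\Lat\subseteq\ZZ^k$ be the lattice generated by the differences $u(a)-u(b)$. It has full rank. The values of $u_i$ include $0$ and have greatest common divisor $1$, so some vector of $\Lat$ has $i$-th coordinate $1$. This gives a \emph{rounding property}: if $x\in\RR^k$ and $x_i$ is an integer, then some vector of $\Lat$ within $O(1)$ of $x$ has the same $i$-th coordinate.

\begin{lemma}\label{lem:endgame}
There are an integer $\ell$ and a vector $\omega^0$ with the following property. For every integer $h'\ge1$ and every $\omega\in\Lat$ of length at most $h'$, the game $G^{\ell h'}$ has an SPE with payoff $h'\omega^0+\omega$.
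\end{lemma}

\begin{proof}
For each player fix a better and a worse SPE of equal length. Given $a\in A$, play $a$, and then play, for each player in turn, a large fixed number of copies of his better SPE. If a single player deviates from $a$, use his worse SPE in his block. This is an SPE with payoff $u(a)+\omega^1$, where neither $\omega^1$ nor the length depends on $a$.

Using a basis of $\Lat$, write $\omega=\sum_a\nu_au(a)$ with integers $\nu_a$ such that $\sum_a\nu_a=0$ and $|\nu_a|\le Ch'$, for an integer constant $C$. For each $a$, play $Ch'+\nu_a$ copies of the SPE for $a$.
\end{proof}

All our endgames use the same $h'=O(h)$. We drop the common term $h'\omega^0$ and speak of \emph{the endgame $\omega$}.

\begin{lemma}\label{lem:track}
Let $D_0=|A|^2U$. For every sequence of distributions on $A$ there is a sequence of pure profiles whose total payoff on each initial segment is within $D_0$ of the expected total, in each coordinate. A profile is played only if it has positive probability at the same or an earlier stage.
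\end{lemma}

\begin{proof}
The deficit of a profile is its total probability up to and including the current stage, minus the number of times it has been played. Before each choice the deficits sum to $1$. Play a profile with positive deficit. Afterwards the deficits sum to $0$ and all exceed $-1$, so each has absolute value at most $|A|$.
\end{proof}

Put $D=D_0+2U+1$. Suppose that we are given nondecreasing functions $e_1,\dots,e_k$ on $\{0,\dots,n\}$. Up to a shift, $e_c(t)$ will be the payoff of player $c$ when his punishment starts at time $t$.

\begin{definition}[plan]
A \emph{plan for $(c,t)$} is a sequence $X(0),\dots,X(t)\in\RR^k$ with all increments $X(r)-X(r-1)$ in $F$, together with a time $s\in\{0,\dots,t\}$, such that
\begin{enumerate}
\item[(P1)] $X(0)=O(h)$ and $X_c(t)=e_c(t)$;
\item[(P2)] $X(r)-X(r-1)\in F_c$ for $r>s$, and $X_c(r)\ge e_c(r)+D$ for $1\le r\le s$;
\item[(P3)] $X_j(r)\ge e_j(r)-O(h)$ for all $j\ne c$ and all $r$.
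\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:plans}
If there is a plan for every player $c$ and every $t\le n$, then $M_G(n)=O(h)$.
\end{lemma}

\begin{proof}
Let $Q$ be a large integer constant, and put $p_c(t)=\lceil e_c(t)\rceil-Qh$. This function is nondecreasing. We turn the plan for $(c,t)$ into a path $\pi(c,t)$. Write each increment as the mean payoff of a distribution on $A$, supported on $P_c$ when $r>s$. Apply Lemma~\ref{lem:track} in the order of play, $r=t,\dots,1$. The resulting profiles lie in $P_c$ at times $r>s$. By the rounding property, we can append an endgame within $O(1)$ of $X(0)-Qh\one_c$ that makes the total payoff of $c$ exactly $p_c(t)$. Here $\one_c$ is the $c$-th unit vector.

Play starts on the path for player 1 of the appropriate length. If player $j$ alone deviates at time $r\ge1$, play switches to $\pi(j,r-1)$. Simultaneous deviations are ignored. The endgame is an SPE, so it remains to check the following: when a path prescribes $a$ at time $r\ge1$, the remaining payoff of each player $j$ is at least $g_j(a)+p_j(r-1)$.

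Consider $\pi(c,t)$. If $j\ne c$, the remaining payoff is at least $e_j(r)-O(h)$, with a constant independent of $Q$. This suffices for large $Q$. If $j=c$ and $r>s$, then $g_c(a)=0$ and the earlier stages of the path paid $c$ at most $0$. So his remaining payoff is at least $p_c(t)\ge p_c(r-1)$. If $j=c$ and $r\le s$, it is at least
\[
X_c(r)-Qh-D_0\ \ge\ e_c(r)+D-D_0-Qh\ \ge\ p_c(r-1)+U .
\]
We have an SPE, and it randomizes only in the endgame.
\end{proof}

\subsection{Equilibria with Few Randomized Stages}\label{sec:few}

\begin{proof}[Proof of the upper bounds on $M_G$ in Theorem~\ref{thm:main}]
We construct the functions $e_c$ and the plans required by Lemma~\ref{lem:plans}.

\emph{Reference points.} Call a player $c$ \emph{flat} if $x_c$ is constant on $V$. Fix a point $z$ and a closed Euclidean ball in $\aff V$ around $z$, both contained in the relative interior of $V$. For flat $c$ put $z^c=b^c=z$ and $\beta_c=1$. For any other $c$, let $z^c$ lie in the relative interior of $V_c$, let $b^c$ be the unique minimizer of $x_c$ on the ball, and put $\beta_c=b^c_c-\mu_c>0$. Note that $z^c_j>\mu_j$ whenever $V_c\not\subseteq V_j$.

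Choose $y^c\in F_c$ as follows. If $c$ is not rigid, take $y^c_c<\mu_c$. If $c$ has type 1, take any point. For type 2 take $y^c\in\aff V$, for type 3 take $y^c\in\aff V_c$, and for type 4 take a point in the relative interior of $F_c\cap V$.

\emph{The functions $e_c$.} We use a small constant $\theta>0$, then a large constant $K$, and then a large constant $T$. For a player $i$ of finite rank $m$ put
\[
\varphi_i(t)=K\bigl(\Lambda_m(t+T)-\Lambda_m(T)\bigr),
\]
and put $\varphi_i=0$ for rank $\infty$. Define
\[
f_c=\sum_{i:\,V_c\subseteq V_i}\varphi_i,\qquad e_c(t)=t\mu_c+\beta_cf_c(t),\qquad B^c(t)=(t-f_c(t))\,z^c+f_c(t)\,b^c .
\]
When $T$ and $h$ are large, the increments of $f_c$ lie in $[0,\theta]$, and so the increments of $B^c$ lie in $V$. If $V_c\subseteq V_j$, then $f_c-f_j$ is nonnegative and nondecreasing.

If $c$ is flat, every nonzero term of $f_c$ belongs to a flat rigid player. Such a player is critical, so his rank is at least that of $G$. By the choice of $h$, it follows that $f_c(n)=O(h)$. The difference $e_c-B^c_c$ equals $f_c$ for flat $c$ and $0$ otherwise. In both cases it is nondecreasing and $O(h)$.

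Fix $c$, and let $R_j(t)=B^c_j(t)-e_j(t)$ be the \emph{reserve} of player $j\ne c$. The definitions give, for small $\theta$,
\begin{equation}\label{eq:room}
R_j(t)\ \ge\
\begin{cases}
-O(h) & \text{if $j$ is flat},\\
(b^c_j-b^j_j)\,f_c(t)\ \ge0 & \text{if $j$ is not flat and $V_c\subseteq V_j$},\\
\kappa t & \text{if $V_c\not\subseteq V_j$}.
\end{cases}
\end{equation}
In the second case we used $z^c_j=\mu_j$ and $f_j\le f_c$. In the third we used $R_j(t)\ge(1-\theta)(z^c_j-\mu_j)t-\beta_j\theta t$. The constant $\kappa$ does not depend on $K$ or $T$.

\emph{The plan for $(c,t)$.} Write $y=y^c$ and $\Psi(s)=e_c(t)-e_c(s)-(t-s)y_c$. Let $s\in\{0,\dots,t\}$ be the largest time with $\Psi(s)\ge D$, or $s=0$ if there is none. Then $0\le\Psi(s)\le D'$, where $D'=D+2U+\max_i\beta_i$. Put $\lambda=\Psi(s)+e_c(s)-B^c_c(s)$ and
\[
X(r)=\begin{cases}B^c(r)+\lambda\one_c & \text{for } r\le s,\\ X(s)+(r-s)y & \text{for } r>s.\end{cases}
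\]
Properties (P1) and (P2) hold because $e_c-B^c_c$ is nondecreasing and $O(h)$. For $r\le s$, property (P3) follows from~\eqref{eq:room}. For $r>s$ we have $X_j(r)-e_j(r)=R_j(s)-L_j$, where the \emph{loss} of $j$ is
\[
L_j=(r-s)(\mu_j-y_j)+\beta_j\bigl(f_j(r)-f_j(s)\bigr).
\]
It remains to prove that $L_j\le R_j(s)+O(h)$.

We always have $L_j\le C(t-s)$, where $C=2U+\max_i\beta_i$. If $c$ is not rigid, then $(t-s)(\mu_c-y_c)\le D'$, so $L_j=O(1)$ and we are done. Let $c$ be rigid. Then $\beta_c(f_c(t)-f_c(s))\le D'$, which has two consequences. First,
\begin{equation}\label{eq:tied}
V_c\subseteq V_j\ \text{ and }\ y_j=\mu_j\quad\Longrightarrow\quad L_j=O(1).
\end{equation}
Second, write $t'=t+T$ and $s'=s+T$. If $c$ has finite rank $m$, then
\begin{equation}\label{eq:xi}
\Lambda_m(t')-\Lambda_m(s')\le\xi,\qquad\text{where }\xi=D'/(K\beta_c).
\end{equation}
By the choice of $K$, we can make $\xi\le1/2$ as small as we wish.

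\emph{Type 1.} Here $t-s\le\xi h$, so $L_j=O(h)$.

\emph{Type 2.} We use only that $y\in F_c\cap\aff V$ and that $\varphi_c$ is defined from $\Lambda_2$. If $j$ is flat, then~\eqref{eq:tied} applies. Suppose that $j$ is not flat, $V_c\subseteq V_j$ and $b^c_j=b^j_j$. Then $b^c=b^j$, so $x_j-\mu_j$ is a multiple of $x_c$ on $\aff V$. Hence $y_j=\mu_j$, and~\eqref{eq:tied} applies again. In all other cases~\eqref{eq:room} gives
\[
R_j(s)\ge\kappa f_c(s)\ge\kappa K\bigl(\sqrt{s'}-\sqrt T\bigr),
\]
with $\kappa$ independent of $K$. By~\eqref{eq:xi}, $L_j\le C\xi(2\sqrt{s'}+\xi)$. This suffices for large $K$.

\emph{Type 3.} Since $y\in\aff V_c$, \eqref{eq:tied} covers all $j$ with $V_c\subseteq V_j$. For the others, $R_j(s)\ge\kappa s$. By~\eqref{eq:xi}, $L_j\le C(2^\xi-1)s'$, which suffices for small $\xi$.

\emph{Type 4.} As for type 3, we may assume that $R_j(s)\ge\kappa s$. If $y_j>\mu_j$, then $L_j\le0$ for small $\theta$. Otherwise $y\in V_j$ and $L_j\le\beta_jf_j(t)$. Let $\varphi_i$ be a nonzero term of $f_j$. Then $i$ is rigid and $y\in V_i$, so $y_i=0$. The function $x_i$ is nonnegative on $F_c\cap V$ and vanishes at a relative interior point, so it vanishes on the whole set. Thus $i\to c$, and $\rank(i)^+\ge m=\rank(c)$ by~\eqref{eq:rank}.
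\begin{itemize}
\item If $m=\infty$, no such term exists.
\item If $m=4$, then $t'\le\sqrt h\,s'$ by~\eqref{eq:xi}. So $\varphi_i(t)=O(t'/h+\sqrt{t'})=O(t'/h+h)=O(s'/\sqrt h+h)$.
\item If $m=5$, then $\rank(i)\ge2$, and $t'\le(s')^{3/2}$ by~\eqref{eq:xi}. So $\varphi_i(t)=O(\sqrt{t'})=O((s')^{3/4})$.
\item If $6\le m<\infty$, then $\rank(i)\ge\hat m$. So $\varphi_i(t)=O(\Lambda_{\hat m}(t'))=O(\sqrt{s'})$ by~\eqref{eq:xi} and~\eqref{eq:star}.
\end{itemize}
In each case $L_j\le\kappa s+O(h)$, because $h$ exceeds a large constant.
\end{proof}

\subsection{Equilibria with Low Entropy}

Since $H_G(n)=O(M_G(n))$, only finite ranks $m\ge4$ remain. Here we let the punishment of a rigid critical player run to the end, and we compensate the others through lotteries. The next lemma supplies a player who draws them.

\begin{lemma}\label{lem:helper}
If $c$ is rigid and critical, then some other critical player has at least two actions.
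\end{lemma}

\begin{proof}
If $u_c\le0$ everywhere, then $P_c=A$, and rigidity gives $u_c=0$. This contradicts full dimension. So take $a$ with $u_c(a)>0$. A relative interior point $z$ of $V$ is positive in all non-critical coordinates. The point $(1-\eps)z+\eps u(a)$ is not in $V$, because its $c$-th coordinate is positive. So it has a negative coordinate, and for small $\eps>0$ this belongs to a critical player $j\ne c$. Then $u_j(a)<0\le g_j(a)$, so $j$ has a second action.
\end{proof}

\begin{proof}[Proof of the remaining upper bounds in Theorem~\ref{thm:main}]
Let $\chi=1$ if $G$ has rank 4, and $\chi=0$ if its rank is larger. Thus $h$ is $\chi\lceil\sqrt{\log n\log\log n}\,\rceil$ plus a large constant. Every rigid critical player has type 4.

Redefine the functions $\varphi_i$ of Section~\ref{sec:few}. Use $\Lambda_1$ for players of type 1, use $\Lambda_2$ for all other rigid non-critical players, and put $\varphi_i=0$ for the rest. Now $f_i=0$ for flat $i$. The arguments for non-rigid players and for types 1 and 2 give plans, and hence paths $\pi(c,t)$, for every $c$ who is not both rigid and critical. We construct random paths for the remaining players.

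\emph{The paths.} Let $c$ be rigid and critical, let $y=y^c$, and let $j$ be the player from Lemma~\ref{lem:helper}. Note that $e_c=0$. By Lemma~\ref{lem:track}, there are profiles $a^r\in P_c$, for $r=n,\dots,1$, whose total payoff on any $q$ consecutive stages is $qy+O(1)$. The \emph{waiting path} plays $a^r$ at time $r$, and ends with a fixed endgame within $O(1)$ of $-Qh\one_c$.

Let $K'$ and then $T'$ be large constants. At each time $r\ge T'$ that is a power of two, the waiting path has a lottery: player $j$ replaces $a^r_j$ by another fixed action with probability
\[
\delta_r=K'\bigl(r^{-1/2}+\chi/h\bigr)\le\tfrac12 .
\]
If he does, play moves to a \emph{prize path}. This consists of $r-1$ pure profiles that track $z$ as in Lemma~\ref{lem:track}, followed by an endgame. Let $\pi(c,t)$ be the waiting path entered at time $t$, with its lotteries, and let $p_c(t)$ be the expected payoff of $c$ from it.

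We choose the endgames of the prize paths in increasing order of $r$, so that
\begin{enumerate}
\item[(i)] player $j$ is exactly indifferent between his two actions at time $r$;
\item[(ii)] the prize path pays $c$ between $p_c(r-1)+D$ and $p_c(r-1)+O(1)$;
\item[(iii)] all coordinates of the endgame other than the $c$-th are $O(1)$.
\end{enumerate}
To see that this is possible, note that by (i) at smaller times, the value of the waiting path to $j$ equals his payoff when no prize is drawn. That payoff is an integer, and it is $O(1)$ because $y_j=0$. Since also $z_j=0$, condition (i) prescribes an integer of size $O(1)$ as the $j$-th coordinate of the endgame. The rounding property gives such an endgame that also satisfies (ii) and (iii).

By (ii), $p_c$ increases by an amount in $[0,O(\delta_r)]$ at each lottery, and it is constant otherwise. As $\sum_r\delta_r=O(1+\chi\log n/h)=O(h)$, we have $p_c(r)=-Qh+O(h)$, with a constant independent of $Q$. So the proof of Lemma~\ref{lem:plans} still applies to the deterministic paths.

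\emph{Deviations.} As before, a single deviation by player $i$ at time $r$ leads to $\pi(i,r-1)$. For $i=c$ on the waiting path, this means that waiting continues and any prize drawn at that stage is cancelled. Neither of the two lottery actions of $j$ counts as a deviation.

All actions of $c$ pay him $0$ against $a^r_{-c}$, by rigidity. So on the waiting path his deviation matters only if a prize is drawn. In that event he gains at most $2U$ and loses at least $D$. On a prize path drawn at time $r$, his remaining payoff is always at least $p_c(r-1)+D-D_0$, because $z_c=0$. This deters him, since $p_c$ is nondecreasing.

For $i\ne c$ it suffices, as in Lemma~\ref{lem:plans}, that the remaining expected payoff at time $r$ is at least $e_i(r)-O(h)$. On a prize path this follows from~\eqref{eq:room}, because $B^c(r)=rz$. On the waiting path the remaining expected payoff is
\[
(r-\tau_r)\,y_i+\tau_r\,z_i+O(1),
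\]
where $\tau_r$ is the expected number of stages before the endgame that will be spent on a prize path. If $i$ is flat, this equals $e_i(r)+O(1)$. Otherwise $z_i>\mu_i$. If also $y_i>\mu_i$, the payoff is at least $r\mu_i+\kappa r-O(1)$, which suffices for small $\theta$.

Finally, let $y_i=\mu_i$. As in the analysis of type 4, every nonzero term of $f_i$ belongs to a player with an edge to $c$. If one of these has type 1, then $\chi=1$. Hence $f_i(r)\le kK(\sqrt r+\chi r/h)$. For $r\ge2T'$, the first lottery to come is at a time $r'\in(r/2,r]$, so
\[
\tau_r\ge\delta_{r'}(r'-1)\ge\tfrac14K'\bigl(\sqrt r+\chi r/h\bigr).
\]
For large $K'$ this gives $\tau_r(z_i-\mu_i)\ge\beta_if_i(r)$, as needed. For $r<2T'$ the shortfall is $O(1)$. So for large $Q$ we have an SPE.

\emph{Entropy.} Before the endgame, any history meets at most one lottery for each power of two. The binary entropy function is subadditive, so these lotteries contribute $O(1+\chi\log n\log h/h)=O(h)$. The endgame contributes $O(h)$ as well.
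\end{proof}

\section{Two-Player Games}

If $G$ has a pure Nash equilibrium, then $H_G(n)=M_G(n)=0$. The next theorem covers all other two-player games with rational payoffs. Recall that the pure minmax values are normalized to $0$.

\begin{theorem}\label{thm:two}
Let $G$ be a two-player game with rational payoffs and no pure Nash equilibrium.
\begin{enumerate}
\item If all Nash equilibria of $G$ have the same payoff vector, or if $V=\emptyset$, then $H_G(n)$ and $M_G(n)$ are $\Theta(n)$.
\item Otherwise, if $V=\{0\}$ and some player $i$ has $u_i(a)=0>u_{3-i}(a)$ for all $a\in P_i$, then both are $\Theta(\sqrt n)$.
\item In all other cases both are $O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If all Nash equilibria have the same payoff vector, then by backward induction every SPE plays a stage equilibrium at every history. The set of stage equilibria is compact and contains no pure profile. So their entropy is bounded away from $0$, and both measures are linear.

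Now suppose that two Nash equilibria give player 1, say, payoffs that differ by $\gamma>0$. We claim that $G$ is admissible. If $F$ had dimension at most one, then either a maximizer of $u_1+u_2$ would be a pure equilibrium, or the game would be strictly competitive and have a unique equilibrium payoff. So $F$ has dimension two.

Suppose that player 2 is not responsive, and let $\nu$ be his Nash payoff. Let $\psi:A\to\ZZ$ be arbitrary. By varying the numbers of copies of the two equilibria, we can follow a first stage with outcome $a$ by a continuation of fixed length that pays player 1 a constant plus $\gamma\psi(a)$. So every Nash equilibrium of the game $(u_1+\gamma\psi,u_2)$ is the first stage of an SPE. It must therefore pay player 2 exactly $\nu$.

Take for $\psi$ a large reward for one action $a_1$. This shows that $\max_{a_2}u_2(a_1,a_2)=\nu$ for every $a_1$. Next take $\psi=-qu_2$ and let $q\to\infty$. The equilibria accumulate at an equilibrium of the zero-sum game $(-u_2,u_2)$, so player 2 has a mixed action that guarantees $\nu$. As $\nu$ is his largest payoff, any action in its support always pays him $\nu$. That action and a best response to it form a pure equilibrium, a contradiction.

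So Theorem~\ref{thm:main} applies, and it settles the case $V=\emptyset$. Let $V\ne\emptyset$. If the rank is finite, some player is rigid and critical. By Lemma~\ref{lem:helper} both players are then critical, so $V=\{0\}$. When $V=\{0\}$, only types 1 and 4 are possible. So the rank is $1$ if some player has type 1, and $\infty$ otherwise. Moreover $u_i(a)=0$ then forces $u_{3-i}(a)\le0$, so type 1 is exactly the condition in part 2.
\end{proof}

\begin{figure}[h]
\def\arraystretch{1.4}
\begin{center}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{Left} & \multicolumn{1}{c}{Center} & \multicolumn{1}{c}{Right}\\
\cline{2-4}
Top & $1,-5$ & $-5,\ 5$ & $0,-1$\\
\cline{2-4}
Bottom & $0,\ 0$ & $1,-8$ & $0,-2$\\
\cline{2-4}
\end{tabular}
\end{center}
\caption{A game with $H_G(n)=\Theta(\sqrt n)$.}\label{fig:sqrt}
\end{figure}

\paragraph{A repeated game requiring $\Theta(\sqrt n)$ randomness.}
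The game in Figure~\ref{fig:sqrt} has no pure equilibrium. For every $p\in[\frac13,\frac12]$, playing Top with probability $p$ against Right is an equilibrium with payoff $(0,p-2)$. Both pure minmax values are $0$ and $u_1+u_2\le0$, so $V=\{0\}$. The row player is held to $0$ only by Right, which always pays her $0$ and always costs the column player something. So part 2 of Theorem~\ref{thm:two} applies.

Informally, the players want to stay at (Bottom, Left), where the row player is tempted to deviate. An endgame of length $h$ can compensate the column player for about $h$ stages of Right. The row player can then deviate about $n/h$ times, and the same endgame must fine her for all of them. This forces $h^2=\Omega(n)$.

\appendix
\section{Entropy in Games with Unresponsive Players}

The list of five entropy rates does not extend to all finite games. Two unresponsive players can rule out cheap lotteries, and then the whole infinite hierarchy appears for Shannon entropy too.

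\begin{proposition}
For every admissible game $G$ of finite rank there is a game $G'$, with rational payoffs and two more players, such that $H_{G'}(n)=\Theta(M_G(n))$.
\end{proposition}

\begin{proof}
Add two watchers, whose actions do not affect the payoffs of the original players. Each can play Heads or Tails. If both do, they receive the payoffs of matching pennies. Otherwise Heads and Tails pay $0$. The first watcher may instead guess a profile in $A$, and the second may instead stay quiet. A guess pays $0$ if it equals the profile played in that stage and the second watcher is quiet, and $-1$ otherwise. Staying quiet pays $0$ if the first watcher guesses, and $-1$ otherwise.

Suppose that both watchers play stage best responses. Each can secure $0$ with a fair coin. If a guess has positive probability, then it must be correct with certainty and the second watcher must be quiet with certainty. This in turn requires that the first watcher guesses with certainty, so the whole profile is pure. If no guess is used, then staying quiet is not a best response, and both watchers toss fair coins. In both cases they earn $0$.

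By backward induction, in any SPE $\sigma$ of $(G')^n$ the watchers earn $0$ in every subgame and play stage best responses at every history. So each stage is pure or has entropy at least $2$, and $H(\sigma)\ge2M(\sigma)$. The arguments of Section~\ref{sec:lower} for the counting cost apply to the original players without change when histories also record the watchers' actions. They give $M(\sigma)=\Omega(M_G(n))$.

Conversely, extend an SPE of $G^n$ as follows. At pure stages the first watcher guesses correctly and the second stays quiet. At all other stages both toss fair coins. This is an SPE, and so $H_{G'}(n)=O(M_G(n))$.
\end{proof}

\end{document}
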